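# A Short Proof that Graph Transformers Approximate the SEG-WL Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Wen, Song, Wang and Zheng characterized the expressive power of graph Transformers by the **SEG-WL test**. The test bounds these models from above, and a Transformer with structural attention biases approximates it in $L^p$. The approximation theorem is the difficult half. Its proof uses a modified hardmax, a multi-scale arithmetic code and the contextual mappings of Yun et al. We give a short proof that relies on no result about neural networks. If the attention biases are logarithms of distinct primes, softmax normalization can be undone by clearing denominators. If the node labels are distinct, two such heads, applied in turn, show every node the whole encoded graph. A table lookup then produces the answer. The argument treats all iterations of the test at once, and it applies to every bounded measurable equivariant target.

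## 1 Introduction

Graph Transformers let every node attend to every other node, and they learn about the edges through *structural encodings*. To measure their power, Zhu et al. [1] introduced the SEG-WL test, in which a node repeatedly hashes the labels of all nodes, each paired with a relative encoding. Their characterization has two halves. The test is an upper bound on the models [1, Theorem 1], by a direct induction. Conversely, a plain architecture called bias-GT approximates any number of iterations of the test [1, Theorem 2].

The second half is hard because softmax sees only the *ratios* of the attention weights, whereas the test hashes the encodings themselves. The proof in [1] passes to an unnormalized variant of hardmax and spends one head on each value of the encoding. It packs the results into widely separated scales, invokes the constructions of [2], returns to softmax, and repeats all of this for each iteration. We ask two questions: *Can ordinary softmax read the encodings exactly? Does the network have to follow the test iteration by iteration?*

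Our starting point is that, outside a set of small volume, the node features lie in distinct cells of a fine grid, so the cells serve as names for the nodes. We assign a different **prime weight** to each relative encoding. The regularity hypothesis of [1] then forces the weights in each attention row to have greatest common divisor one, so their ratios determine them (Lemma 2). After one attention layer, each node therefore knows its own row of encodings, indexed by name. After a second, it knows every row (Proposition 1). The output of the test, after any number of iterations, is a function of this information.

**Contributions.**

- We prove the approximation theorem of [1] using only greatest common divisors, piecewise linear interpolation and step functions (Theorem 2; the whole proof is Section 5 and Appendices A.2–A.3).
- The proof gives more: two attention layers with one head each suffice on bounded domains, and the hash need not be continuous (Theorem 3).
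- For completeness, we obtain the upper bound and the comparison theorem of [1] from one induction (Theorem 1).

## 2 Related Work

### 2.1 WL Tests and Graph Transformers

**Simulating Color Refinement.** We know of no proof of the approximation theorem other than that of [1]. Related results concern discrete colors and simulate refinement round by round. Zhang et al. [3] and Black et al. [4] multiply the softmax matrix by a second function of the encoding, which bias-GT cannot do. The closest precedent for Lemma 2 is due to Stoll, Müller and Morris [5]. They use the Lindemann–Weierstrass theorem to show that ordinary biased softmax encodes the required multisets when at least two distinct tokens are present. Lemma 2 treats only pairwise distinct tokens. This is all that the approximation theorem needs, and divisibility then takes the place of transcendence.

**Identifiers and Primes.** It is well known that unique node identifiers make message-passing networks universal [6, 7]. Gonon et al. [8] note that the input features can themselves be the identifiers. Proposition 1 applies this principle to biased attention. Coding by primes is classical, and logarithms of primes were used to hash colors in [9]. We have not seen primes used to undo softmax normalization.

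### 2.2 Universal Approximation by Transformers

We take our overall plan from Yun et al. [2]: quantize, discard inputs with repeated tokens, give each token a code for its context, and look up the answer. Kajitsuka and Sato [10] carry out this plan with one softmax layer, and Cheng et al. [11] turn it into a general criterion. In these results the input is a sequence of tokens alone, while here one network must also read a variable graph from its biases. We use none of them in our proofs.

## 3 Preliminaries

**Basic Notations.** Fix $V=\{1,\dots,n\}$. An input is a pair $(X,G)$, where $G$ is a graph on $V$ and $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ holds the node features. The feature space is $\mathcal X\subset\mathbb R^d$. Quantities belonging to a second input $(X',G')$ are marked with $'$. We will often use the following fact.

$(*)$ *Every finite subset of a Euclidean space admits a linear functional that is injective on it.*

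Indeed, the functional only has to avoid finitely many hyperplanes.

**Structural Encodings.** A scheme $S=(f_A,f_R)$ provides absolute encodings $a_v=f_A(v,G)\in\mathbb R^k$ and relative encodings $r_{vu}=f_R(v,u,G)$. It is *regular* if $r_{vv}\ne r_{vu}$ whenever $u\ne v$. There are finitely many graphs on $V$, so only finitely many encodings occur.

**The bias-GT Model.** A bias-GT network of width $D$ starts from the tokens $z_v=\mathrm{Linear}(\mathrm{Concat}(x_v,a_v))\in\mathbb R^D$. Each block applies an attention sublayer and then a feed-forward (FFN) sublayer:

$$z_v\leftarrow z_v+\sum_{\text{heads}}\sum_{u\in V}\operatorname{softmax}_u\!\Big(\tfrac{\langle W_Qz_v,W_Kz_u\rangle}{\sqrt D}+b(r_{vu})\Big)W_OW_Vz_u,$$

$$z_v\leftarrow z_v+W_2\operatorname{ReLU}(W_1z_v+b_1)+b_2 .$$

Here $b$ is a learnable lookup table. Either sublayer becomes the identity when its parameters are zero. The output consists of the final tokens, or of their first $d$ coordinates if $D>d$. As in the proofs of [1, 2], layer normalization is omitted (see Appendix B).

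**Distance.** For functions of $(X,G)$ with values in $\mathbb R^{d\times n}$, and measurable $\Omega\subseteq\mathbb R^{d\times n}$, put

$$\mathsf d_p^{\Omega}(f,h)=\max_G\Big(\int_\Omega\|f(X,G)-h(X,G)\|_p^p\,dX\Big)^{1/p},$$

with the entrywise norm. The distance $\mathsf d_p$ of [1] is the case $\Omega=\mathbb R^{d\times n}$.

## 4 The SEG-WL Test and bias-GT Networks

This section states the results. Their proofs are in Appendix A.

### 4.1 The Test as an Upper Bound

**Definition 4.1 (SEG-WL Test [1]).** Given injective maps $\Phi_0,\Phi$ with values in $\mathcal X$, the $S$-SEG-WL test computes

$$g_0(v)=\Phi_0(x_v,a_v),\qquad g_t(v)=\Phi\big(\{\!\{(g_{t-1}(u),r_{vu}):u\in V\}\!\}\big).\tag{1}$$

It distinguishes two inputs at iteration $t$ if their multisets of labels $g_t$ differ. We write $f_t(X,G)=[g_t(1),\dots,g_t(n)]$.

Write $\hat S\succeq S$ if there are fixed maps $p_A,p_R$ with $a_v=p_A(\hat a_v)$ and $r_{vu}=p_R(\hat r_{vu})$ on all graphs.

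**Theorem 1** ([1, Theorems 1 and 3]). *Let $\hat S\succeq S$, and let a model compute*

$$l_0(v)=\phi(x_v,a_v),\qquad l_t(v)=\sigma_t\big(\{\!\{(l_{t-1}(u),r_{vu}):u\in V\}\!\}\big).$$

*If two labeled graphs, of any orders, have different multisets of embeddings $l_t$, then $\hat S$-SEG-WL distinguishes them at iteration $t$.*

Taking $\hat S=S$ bounds every such model with a global readout. Taking the model to be $S$-SEG-WL shows that finer encodings distinguish at least as many graphs, and at least as early.

### 4.2 Approximating the Test

We keep the conventions of [1, 2]. The target $f_t$ is measurable, as it must be for $\mathsf d_p$ to be defined, and it is regarded as a bounded, compactly supported function on $\mathbb R^{d\times n}$. Outside $\mathcal X^n$, it may be set to zero or computed by (1) from extensions of $\Phi_0$ and $\Phi$. Our proof covers both choices.

**Theorem 2** ([1, Theorem 2]). *Let $S$ be regular, let $\mathcal X$ be compact, and suppose that $\Phi$ extends continuously in the node labels. For all $n$, $t$, $1<p<\infty$ and $\epsilon>0$, some bias-GT network $\mathcal N$ with scheme $S$ satisfies $\mathsf d_p(f_t,\mathcal N)<\epsilon$.*

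The only feature of the recursion (1) that we need is its symmetry.

**Definition 4.2 ($S$-Equivariance).** A function $f$ is *$S$-equivariant* if $f(X',G')_{\pi v}=f(X,G)_v$ for all $v$ whenever $\pi$ is a permutation of $V$ with

$$x'_{\pi u}=x_u,\qquad a'_{\pi u}=a_u,\qquad r'_{\pi u,\pi s}=r_{us}\qquad(u,s\in V).$$

**Theorem 3.** *Let $S$ be regular, $1\le p<\infty$ and $\epsilon>0$. Let $f$ be bounded, measurable and $S$-equivariant.*

1. *For every bounded measurable $\Omega$, some bias-GT network $\mathcal N$ of width $d$ satisfies $\mathsf d_p^\Omega(f,\mathcal N)<\epsilon$. It has five blocks. Only two of them use attention, each with one head of size one.*
2. *If $f$ has compact support, some bias-GT network $\mathcal N$ of width $d+1$ satisfies $\mathsf d_p(f,\mathcal N)<\epsilon$.*

Part 1 covers the domain $\mathcal X^n$ of the test. The extra coordinate in part 2 only switches the output off far from that domain. Theorem 2 does not prescribe a width, and Appendix B shows that width $d$ is in general impossible on the whole space.

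## 5 Reading Structural Encodings with Softmax

This section contains the discrete part of the proof, in which every computation is exact. Throughout, $S$ is regular and the width is $d$.

### 5.1 Feed-Forward Lookup

The first lemma is folklore. Piecewise linear functions are understood to be continuous, with finitely many pieces.

**Lemma 1.** *One FFN sublayer can*

(a) *apply a given piecewise linear $q:\mathbb R\to\mathbb R$ to every coordinate, or*

(b) *agree with a given map $h:P\to\mathbb R^d$ on a finite set $P\subset\mathbb R^d$.*

*Proof.* A piecewise linear function of $s\in\mathbb R$ is a constant plus a linear combination of functions $\operatorname{ReLU}(\pm s-\theta)$. For (a), apply this to $q(s)-s$. For (b), use $(*)$ to choose a functional $\ell$ that is injective on $P$, and interpolate each coordinate of $h(z)-z$ by a piecewise linear function of $\ell(z)$. ∎

### 5.2 One Head Reads a Row

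For finite $P\subset\mathbb R^d$, a *$P$-input* is a pair $(Z,G)$ in which the columns $z_1,\dots,z_n$ of $Z$ are distinct elements of $P$. There are finitely many $P$-inputs. Below, "determines" means by a rule that does not depend on $Z$, $G$ or $v$.

**Lemma 2.** *There is a map $T$, consisting of an FFN sublayer followed by a one-head attention sublayer, such that on $P$-inputs the vector $T(Z,G)_v$ determines both $z_v$ and the set $\{(z_u,r_{vu}):u\in V\}$.*

*Proof.* Assign distinct primes $w(r)$ to the relative encodings $r$. Let $(\delta_z)_{z\in P}$ be the standard basis of $\mathbb R^P$, and put

$$c=c(Z,G,v)=\delta_{z_v}+\sum_{u\in V}\frac{w(r_{vu})}{W}\,\delta_{z_u},\qquad W=\sum_{u\in V}w(r_{vu}).$$

We first show that $c$ determines the required data. The only index at which $c$ exceeds $1$ is $z_v$. If $n=1$, there is only one graph, and we are done. Let $n\ge2$. Since the $z_u$ are distinct, the nonzero entries of $c-\delta_{z_v}$ are the fractions $w(r_{vu})/W$, at the indices $z_u$. By regularity, the numerators include two different primes, so their greatest common divisor is $1$. Hence $W$ is the least common denominator of these fractions. Multiplying by it recovers $w(r_{vu})$, and thus $r_{vu}$, at each index $z_u$.

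Only finitely many vectors $c$ occur, so by $(*)$ there is $y\in\mathbb R^P$ such that $\langle y,c\rangle$ determines $c$. By Lemma 1(b), the FFN can send each $z\in P$ to $y_ze_1$, where $e_1=(1,0,\dots,0)^\top$. For the head, take

$$W_Q=W_K=0,\qquad W_V=e_1^\top,\qquad W_O=e_1,\qquad b(r)=\log w(r).$$

The attention weights are $w(r_{vu})/W$. With the residual connection, we get $T(Z,G)_v=\langle y,c\rangle e_1$. ∎

### 5.3 Two Heads Read the Graph

Put $\tilde Z=T(Z,G)$. Its columns $\tilde z_u$ lie in a fixed finite set $\tilde P$, and they are distinct because $\tilde z_u$ determines $z_u$. So $(\tilde Z,G)$ is a $\tilde P$-input. Let $\tilde T$ be the map of Lemma 2 for $\tilde P$, and set $U(Z,G)=\tilde T(\tilde Z,G)$.

**Proposition 1.** *If two $P$-inputs satisfy $U(Z,G)_v=U(Z',G')_{v'}$, then there is a permutation $\pi$ with*

$$\pi v=v',\qquad z'_{\pi u}=z_u,\qquad r'_{\pi u,\pi s}=r_{us}\qquad(u,s\in V).$$

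*Proof.* By Lemma 2 for $\tilde T$, the matrices $\tilde Z$ and $\tilde Z'$ have the same set of columns, and $\tilde z'_{v'}=\tilde z_v$. Define $\pi$ by $\tilde z'_{\pi u}=\tilde z_u$, so that $\pi v=v'$. By Lemma 2 for $T$, every $u$ satisfies $z'_{\pi u}=z_u$ and

$$\{(z_s,r_{us}):s\in V\}=\{(z'_{\pi s},r'_{\pi u,\pi s}):s\in V\}.$$

The first components $z_s=z'_{\pi s}$ are distinct, so the second components agree term by term. ∎

## 6 Conclusion

The approximation theorem for the SEG-WL test follows from two elementary facts: positive integers with no common factor can be recovered from their ratios, and nodes with distinct names learn the whole encoded graph in two global rounds. Regularity is used exactly once, to exclude a common factor. The number of iterations and the form of the hash affect only the fineness of the grid and the final lookup.

## A Proofs

### A.1 Proof for Theorem 1

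This is the induction of [1], written once for both statements. We claim that $l_t(v)=\psi_t(\hat g_t(v))$ for maps $\psi_t$ that do not depend on the input. By injectivity, $\hat g_0(v)$ determines $(x_v,\hat a_v)$, and hence $l_0(v)$. Likewise, $\hat g_t(v)$ determines the multiset of pairs $(\hat g_{t-1}(u),\hat r_{vu})$. Applying $(\psi_{t-1},p_R)$ to each pair and then $\sigma_t$ gives $l_t(v)$, which proves the claim. Equal multisets of labels $\hat g_t$ therefore give equal multisets of embeddings $l_t$. ∎

### A.2 Proof for Theorem 3

Let $B$ bound the absolute values of the entries of $f$. Choose $K=[-L,L]^{d\times n}$ containing $\Omega$ in part 1, or the support of $f$ in part 2.

**Step 1: Choose a grid.** Cut $[-L,L]$ into $m\ge2$ equal intervals. This cuts $[-L,L]^d$ into $m^d$ *cells* and $K$ into $m^{dn}$ *cubes*. On each cube, let $\bar f(\cdot,G)$ be the average of $f(\cdot,G)$. Then $\mathsf d_p^K(f,\bar f)\to0$ as $m\to\infty$. For continuous functions this follows from uniform continuity. It holds in general because continuous functions are dense in $L^p(K)$ and averaging does not increase the norm.

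Shrink each interval about its midpoint to a closed interval of relative length $1-1/m$. Call $X\in K$ *good* if all its entries lie in shrunken intervals and its columns lie in $n$ different cells. By the union bound, the remaining inputs fill at most a fraction

$$\eta_m=dn/m+n^2/m^d$$

of $K$.

**Step 2: Name the nodes.** By $(*)$ and rescaling, there is a linear functional $\lambda$ whose values on distinct absolute encodings are more than $2L$ apart. Let the input layer be $x_v+\lambda(a_v)\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

The translates of the shrunken intervals by the numbers $\lambda(a)$ are pairwise disjoint closed intervals. So there is a piecewise linear $q$ that maps each of them to its midpoint. Apply $q$ to every coordinate, using Lemma 1(a). For good $X$, the resulting token $z_v$ lies in a fixed finite set $P$, and it determines both $a_v$ and the cell of $x_v$. In particular the tokens are distinct, so $(Z,G)$ is a $P$-input.

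**Step 3: Read the graph and look up the answer.** Apply the map $U$ of Section 5.3. Suppose that $X,X'$ are good and $U(Z,G)_v=U(Z',G')_{v'}$. Proposition 1 gives a permutation $\pi$ with $\pi v=v'$ that preserves cells, absolute encodings and relative encodings. Permuting columns by $\pi$ maps the cube of $X$ onto the cube of $X'$ and preserves volume. Averaging the identity of Definition 4.2 over the cube yields

$$\bar f(X,G)_v=\bar f(X',G')_{v'}.$$

Thus, on good inputs, $\bar f(X,G)_v$ is a function of $U(Z,G)_v$, which takes finitely many values. One FFN computes this function by Lemma 1(b). A last FFN clips every coordinate to $[-B,B]$ by Lemma 1(a).

The resulting network $\mathcal N$ equals $\bar f$ on good inputs, and its entries lie in $[-B,B]$ everywhere. Hence

$$\mathsf d_p^K(f,\mathcal N)\le \mathsf d_p^K(f,\bar f)+2B\big(dn\,\eta_m\operatorname{vol}K\big)^{1/p}\longrightarrow0\qquad(m\to\infty).$$

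Its nontrivial sublayers are FFN, FFN, attention, FFN, attention, FFN, FFN, which fit into five blocks. This proves part 1.

**Step 4: Switch off outside $K$.** For part 2, take $\mathcal N$ with $\mathsf d_p^K(f,\mathcal N)<\epsilon/2$. Add one coordinate to its input layer, holding $\lambda(a_v)$. Now $x_v$ is a linear function of the token, so an FFN can overwrite the new coordinate with

$$s_v=\sum_{i=1}^d\big(\operatorname{ReLU}(X_{iv}-L)+\operatorname{ReLU}(-X_{iv}-L)\big).$$

A head with all scores zero turns this into $\bar s_v=s_v+\frac1n\sum_us_u$. Next, run the blocks of $\mathcal N$ on the first $d$ coordinates. Finally, for a parameter $M>0$, let an FFN replace each output coordinate $o$ of node $v$ by

$$\operatorname{ReLU}(o-M\bar s_v)-\operatorname{ReLU}(-o-M\bar s_v).$$

On $K$ we have $\bar s_v=0$, so the output is unchanged. Everywhere, its entries remain in $[-B,B]$. Outside $K_M=[-L-nB/M,\,L+nB/M]^{d\times n}$ we have $M\bar s_v\ge B$ for every $v$, so the output vanishes. The error outside $K$ is therefore at most $B\,(dn\operatorname{vol}(K_M\setminus K))^{1/p}$, which is below $\epsilon/2$ for large $M$. ∎

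### A.3 Proof for Theorem 2

Let $\pi$ be as in Definition 4.2. Then $g_0'(\pi v)=g_0(v)$ for all $v$. If the same holds at iteration $t-1$, the multisets in (1) for $v$ and $\pi v$ coincide, so it holds at iteration $t$. Also, $X\in\mathcal X^n$ if and only if $X'\in\mathcal X^n$. Thus $f_t$ is $S$-equivariant under either extension, and Theorem 3(2) applies. ∎

## B More Discussions

The proofs above do not depend on these remarks.

**The Uniform Norm.** Theorem 2 fails for uniform approximation, by an observation of Luo et al. [12]. Attention weights sum to one, so if all initial tokens are equal, they stay equal and do not depend on the relative encodings. Take constant absolute encodings, equal features, and relative encodings that record equality and adjacency. Every network then gives the same output on an edge as on two isolated nodes, while $f_1$ does not.

**The Extra Coordinate.** Let $d=1$ and $n=2$, let $a_v$ be the degree, and let $r_{vu}$ record only whether $u=v$. Let $\mathcal X$ be the Cantor set, and put $\Phi_0(x,0)=x/3$ and $\Phi_0(x,1)=(x+8)/9$ for all real $x$. Here $\Phi$ is a function of an ordered pair of labels. Let it interleave their ternary digits, and extend it continuously with compact support. The $L^p(\mathbb R^2)$ norms of $f_1$ on the two graphs are then nonzero and differ by the factor $9^{1/p}$.

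A network of width one starts from $\alpha x_v+\beta a_v+\gamma$ and sees the same biases on both graphs. If $\alpha\ne0$, its two output functions are translates of each other. If $\alpha=0$, both are constant, and they must vanish for $\mathsf d_p$ to be finite. In either case their norms are equal, so $\mathsf d_p(f_1,\mathcal N)$ is bounded away from zero. The width in Theorem 3(2) therefore cannot be lowered in general.

**Narrow Feed-Forward Layers.** The networks of [2] have four hidden units per FFN and unbounded depth. Theorem 3(1) also holds in that form. Step 2 can collapse one interval of one coordinate at a time, with four units, and clipping takes two units per coordinate. For Lemma 1(b), first translate $P$ so that it is disjoint from $h(P)$. Then move its points to their targets one at a time, each time using a three-unit hat function of a functional that is injective on the current finite set.

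**Layer Normalization.** On bounded domains, normalization before each sublayer can be included at width $2d+2$. Store a token $z$ as $(z,-z,M,-M)$. Normalization with gain $M/\sqrt{d+1}$ multiplies it by $(1+\|z\|_2^2/M^2)^{-1/2}$. Let each sublayer read the first $d$ coordinates and write its update $\Delta$ as $(\Delta,-\Delta,0,0)$. As $M\to\infty$, the output converges to that of $\mathcal N$ uniformly on bounded sets.

## C Limitations

Like the original, our theorem is an existence result for a fixed graph order. The lookup tables are very large, and the arithmetic is exact. Moreover, $\mathsf d_p$ ignores inputs with repeated features, which form a null set. This is why two attention layers can replace any number of iterations. For the simulation of color refinement on such inputs, see [5].
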